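# A SHORT PROOF OF MINIMAXITY FOR EMPIRICAL BAYES ESTIMATORS OF A NORMAL MEAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zinodiny, Rezaei and Nadarajah studied empirical Bayes estimators of the mean of a $p\times m$ normal matrix with known covariance $V\otimes I_m$, under a balanced loss and a reflected normal loss. We give a short, self-contained proof of their minimaxity theorem for the balanced loss and, under the conditions of Stein's identity, of their risk formula. For $m>p+1$ we prove that their estimators with ordered, monotone shrinkage coefficients in $(0,2(m-p-1))$ dominate the maximum likelihood estimator under the respective losses. The new step replaces the differentiation of eigenvectors by a summation by parts over superharmonic functions, and it does not require the coefficients to be continuous. We also show that the transfer of minimaxity from the quadratic to the reflected normal loss holds when the quadratic risk is computed with a modified covariance, and can fail otherwise.

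**2010 AMS Mathematics Subject Classification:** Primary 62C20; Secondary 62C15, 31B05.

**Key words and phrases:** Balanced loss, empirical Bayes estimation, mean matrix, minimax estimation, superharmonic function.

## 1. INTRODUCTION

Suppose that $X\sim N_{p\times m}(\Theta,V\otimes I_m)$, so that the columns of $X$ are independent and normal with a known positive definite covariance matrix $V$. Writing $\|A\|_Q^2=\operatorname{tr}(A'QA)$, we estimate $\Theta$ under the loss functions

$$L_1(\delta;\Theta)=\omega\|\delta-X\|_Q^2+(1-\omega)\|\delta-\Theta\|_Q^2,\tag{1.1}$$

$$L_2(\delta;\Theta)=k\big[1-\exp\big(-\|\delta-\Theta\|_{\Gamma^{-1}}^2\big)\big],\tag{1.2}$$

$$L_3(\delta;\Theta)=\|\delta-\Theta\|_Q^2.\tag{1.3}$$

Here $0<\omega<1$, $k>0$, and $Q$ and $\Gamma$ are positive definite. The corresponding risks are $R_1$, $R_2$ and $R_3$.

For $m>p+1$, Efron and Morris [5] improved on $X$ under quadratic loss. Stein [12] and Ghosh and Shieh [6] found large classes of improvements that shrink the singular values of $X$. Zinodiny, Rezaei and Nadarajah [13] carried these results over to (1.1) and (1.2). Their main result, Theorem 2.1, transfers minimaxity from (1.3) to (1.1) and gives a formula for the risk. Their Theorems 2.2 and 3.2 supply the dominating estimators.

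The passages between the losses are elementary, and we claim no novelty for them. For (1.1) we use an identity found in Dey et al. [4] and in Lemma 2.2 of Marchand and Strawderman [9]. For (1.2) we use the tangent-line argument of [13]; see also Brandwein and Strawderman [2] and Kubokawa et al. [8]. The difficulty lies in the dominance theorem for (1.3), which [13] quotes from [6]. The proofs known to us compute an exact divergence from the derivatives of the eigenvectors of $XX'$.

We avoid that computation. A suitable negative power of the product of the $j$ largest eigenvalues of $XX'$ is a minimum of kernels of Newtonian type, and so is superharmonic along rank-one perturbations. A summation by parts over $j$ then proves the theorem. This notion of superharmonicity is due to Matsuda and Strawderman [11], who established the case $j=p$ by computing a matrix Laplacian. Aupetit [1] proved a related subharmonicity property of products of singular values for holomorphic matrix functions. We have not found the present argument in the literature.

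Section 2 treats the loss (1.1) and contains the new proof. Section 3 treats the loss (1.2). Section 4 compares the argument with earlier ones.

## 2. MINIMAXITY UNDER THE LOSS FUNCTION (1.1)

We begin with a classical fact, which will also serve in Section 3.

**LEMMA 2.1.** *The estimator $X$ has constant risk and is minimax under (1.2) and (1.3).*

*Proof.* Either loss has the form $\ell(\delta-\Theta)$, so $X$ has the constant risk $E\ell(Z)$, where $Z\sim N_{p\times m}(0,V\otimes I_m)$. The prior $N_{p\times m}(0,nV\otimes I_m)$ gives the posterior $N_{p\times m}(tX,tV\otimes I_m)$, with $t=n/(n+1)$. The posterior expected loss is least at $tX$. For (1.2), this holds because a convolution of Gaussian functions is largest at its centre. Hence the minimax risk is at least the Bayes risk $E\ell(\sqrt t\,Z)$, which tends to $E\ell(Z)$. ∎

Put $S=XX'$, $Q_0=VQV$ and $c=m-p-1$. Every estimator can be written as $\delta=X-VG$ with $G=G(X)$, and we associate with it

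$$\delta_\omega=X-(1-\omega)VG.$$

The empirical Bayes estimators of [13] have $G=H(S)X$, where the symmetric matrix $H(S)$ estimates the inverse of the marginal covariance matrix. Let

$$d_{ij}=\tfrac12(1+\delta_{ij})\,\partial/\partial s_{ij},$$

with $\delta_{ij}$ the Kronecker symbol, and let $D(T)$ be the matrix with entries $\sum_r d_{ir}t_{rj}$.

**THEOREM 2.1.** (a) *For all $p$, $m$ and $G$,*

$$R_1(\delta_\omega;\Theta)=\omega(1-\omega)\,m\operatorname{tr}(QV)+(1-\omega)^2R_3(\delta;\Theta).\tag{2.1}$$

*In particular, $\delta_\omega$ is minimax under (1.1) if and only if $\delta$ is minimax under (1.3).*

(b) *Let $m\ge p$ and $G=H(S)X$, with $H$ symmetric and weakly differentiable on the positive definite matrices. Assume the conditions of Stein's identity: $G$ is weakly differentiable, and $\|G\|_{Q_0}^2$ and $\operatorname{div}(Q_0G)$ have finite expectations. Then*

$$R_1(\delta_\omega;\Theta)=R_1(X;\Theta)+(1-\omega)^2E_\Theta\big[\operatorname{tr}(HQ_0HS)-4\operatorname{tr}D(SHQ_0)-2c\operatorname{tr}(HQ_0)\big].\tag{2.2}$$

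*Proof.* (a) Expanding the squares gives

$$L_1(\delta_\omega;\Theta)=\omega(1-\omega)L_3(X;\Theta)+(1-\omega)^2L_3(\delta;\Theta).$$

Taking expectations yields (2.1). The map $\delta\mapsto\delta_\omega$ is a bijection of the set of estimators, so the statement on minimaxity follows.

(b) The density $f$ of $X$ satisfies $(X-\Theta)f=-V\,\partial f/\partial X$. Hence, for any square integrable $G$,

$$R_3(\delta;\Theta)-R_3(X;\Theta)=\int\Big[f\,\|G\|_{Q_0}^2+2\operatorname{tr}\big((\partial f/\partial X)'Q_0G\big)\Big]\,dX.\tag{2.3}$$

Integration by parts turns the right side into $E_\Theta[\operatorname{tr}(HQ_0HS)-2\operatorname{div}(AX)]$, where $A=Q_0H$. On functions of $S$ we have $\partial/\partial x_{in}=2\sum_r x_{rn}d_{ir}$. Also, $\sum_r d_{ir}s_{rj}=\frac12(p+1)\delta_{ij}$. The product rule therefore gives

$$\operatorname{div}(AX)=m\operatorname{tr}A+2\sum_{i,j,r}s_{rj}\,d_{ir}a_{ij}=c\operatorname{tr}A+2\operatorname{tr}D(SA').$$

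By (2.1), the risk difference under (1.1) is $(1-\omega)^2$ times (2.3). This proves (2.2). ∎

Taking $G=0$ in (a) shows that $X$ is minimax under (1.1).

We now turn to the dominating estimators, and assume that $c>0$. Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $S$, and write the singular value decomposition as $X=\sum_i l_i^{1/2}u_iv_i'$. Almost surely, $l=(l_1,\dots,l_p)$ lies in the open convex cone

$$C=\{l: l_1>\dots>l_p>0\}.$$

**LEMMA 2.2.** *For $1\le j\le p$, let $h_j(X)=(l_1\cdots l_j)^{-c/2}$. For every $X$ and every $a\in\mathbb R^p$, the function $y\mapsto h_j(X+ay')$ is superharmonic on $\mathbb R^m$ or identically infinite.*

*Proof.* By Cauchy's interlacing theorem, $(l_1\cdots l_j)^{1/2}$ is the largest volume of the parallelepiped with edges $X'w_1,\dots,X'w_j$, over all orthonormal systems $w_1,\dots,w_j$ in $\mathbb R^p$. This volume depends only on the span of the $w_i$, so we may require $w_2,\dots,w_j\perp a$. Replacing $X$ by $X+ay'$ then moves only the first edge.

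Since volume is base times height, the volume is either constant in $y$ or a positive multiple of $|P(y-y_0)|$ for some $y_0$. Here $P$ is the orthogonal projection that annihilates the other edges, and its rank is $d=m-j+1\ge c+2$. The function $|Py|^{-c}$ is superharmonic, because it is the increasing limit of $(|Py|^2+s)^{-c/2}$ as $s\downarrow0$, and

$$\Delta(|Py|^2+s)^{-c/2}=-c\,(|Py|^2+s)^{-c/2-2}\big[(d-c-2)|Py|^2+ds\big]\le0.$$

Thus $h_j(X+ay')$ is a minimum of functions that are at least as large as their spherical means, and it inherits this property. It is also continuous, with values in $(0,\infty]$. ∎

**THEOREM 2.2.** *Let $m>p+1$, and let $\psi_1,\dots,\psi_p$ be Borel functions on $C$ such that:*

(i) $2c\ge\psi_1\ge\dots\ge\psi_p\ge0$;

(ii) *each $\psi_i$ is nondecreasing in $l_i$ when the other coordinates are fixed.*

*Put $H_\psi=\sum_i\psi_i(l)\,l_i^{-1}u_iu_i'$. Then, for every $\Theta$,*

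$$R_3(X-VH_\psi X;\Theta)+E_\Theta\sum_{i=1}^p\psi_i(2c-\psi_i)\frac{u_i'Q_0u_i}{l_i}\le R_3(X;\Theta).\tag{2.4}$$

*Proof.* Suppose first that each $\psi_i$ has bounded continuous first derivatives and vanishes for $l_i\le\varepsilon$, for some $\varepsilon>0$. Then $G=H_\psi X$ is bounded. Since the eigenvalues are locally Lipschitz in $X$, so are the functions $\psi_i(l)$.

Fix a nonzero $a\in\mathbb R^p$, and let $\nabla\varphi(X)$ denote the gradient of $y\mapsto\varphi(X+ay')$ at $y=0$. For $l\in C$ we have $dl_i=u_i'(dS)u_i$, so

$$g_i:=\tfrac12\nabla\log l_i=(a'u_i)\,l_i^{-1/2}v_i.$$

These vectors are mutually orthogonal, and $G'a=\sum_i\psi_ig_i$. Put

$$z_j=g_1+\dots+g_j,\qquad b_j=\psi_j-\psi_{j+1}\ge0,\qquad \psi_{p+1}=0,$$

so that $\nabla h_j=-c\,h_jz_j$.

A superharmonic function has a nonpositive distributional Laplacian. Lemma 2.2 and Fubini's theorem therefore give

$$\int\nabla\eta\cdot\nabla h_j\,dX\ge0$$

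for every nonnegative Lipschitz function $\eta$ with compact support in $\{l_j>0\}$, the set on which $h_j$ is locally Lipschitz. We may take $\eta=fb_j/h_j$. Indeed, it vanishes for $l_j\le\varepsilon$, and its Gaussian decay allows a cutoff at infinity. This yields

$$-\int b_j\,\nabla f\cdot z_j\,dX\ \ge\ \int f\,\big(\nabla b_j\cdot z_j+c\,b_j|z_j|^2\big)\,dX.\tag{2.5}$$

Summation by parts and the orthogonality of the $g_i$ give

$$\sum_jb_jz_j=G'a,\qquad\sum_jb_j|z_j|^2=\sum_i\psi_i|g_i|^2,$$

$$\sum_j\nabla b_j\cdot z_j=\sum_i\nabla\psi_i\cdot g_i=\sum_i2l_i\frac{\partial\psi_i}{\partial l_i}|g_i|^2\ge0.$$

Sum (2.5) over $j$ and use $|G'a|^2=\sum_i\psi_i^2|g_i|^2$ to obtain

$$\int\big[f\,|G'a|^2+2\nabla f\cdot G'a\big]\,dX\le-E_\Theta\sum_i\psi_i(2c-\psi_i)\frac{(a'u_i)^2}{l_i}.$$

Now sum over the columns $a$ of $Q_0^{1/2}$, for which $\sum aa'=Q_0$. The left side becomes (2.3), and (2.4) follows.

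For general $\psi$, choose a smooth probability density $\kappa$ with compact support in $C$. Choose also a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $C+C\subset C$, we can define

$$\psi_i^\varepsilon(l)=\chi(l_i/\varepsilon)\int\psi_i(l+\varepsilon s)\,\kappa(s)\,ds.$$

These functions satisfy (i), (ii) and the assumptions of the first part. As $\varepsilon\to0$, they converge to $\psi_i$ at every Lebesgue point, and hence almost surely, because $l$ has a density. The left side of (2.4) is the expectation of a nonnegative quantity, so Fatou's lemma completes the proof. ∎

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.2, the estimator $X-(1-\omega)VH_\psi X$ is minimax under (1.1). If $0<\psi_i<2c$ for all $i$, its risk is smaller than that of $X$ at every $\Theta$, so $X$ is inadmissible.*

*Proof.* Combine (2.1), (2.4) and Lemma 2.1. ∎

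The conditions of Theorem 2.2 and Corollary 2.1 in [13] imply (i) and (ii), so both results are included.

**REMARK 2.1.** No regularity conditions for (2.2) are listed in [13]. Some are needed, since a jump of $H$ produces a boundary term.

When $m>p+1$, formula (2.2) holds for every symmetric, weakly differentiable $H$ for which the risk is finite and the bracket is integrable. To see this, insert the factor $\chi(l_p/\varepsilon)$ before integrating by parts in (2.3). The extra term is at most a constant times $E_\Theta[\|G\|_{Q_0}\,l_p^{-1/2};\,l_p\le2\varepsilon]$. It tends to zero by the Cauchy–Schwarz inequality, since (2.4) with $\psi_i\equiv c$ shows that $E_\Theta l_p^{-1}<\infty$.

## 3. MINIMAXITY UNDER THE LOSS FUNCTION (1.2)

Put $W=(2\Gamma^{-1}+V^{-1})^{-1}$. Let $R_3^W$ denote the risk under (1.3) with $Q=\Gamma^{-1}$ when $X\sim N_{p\times m}(\Theta,W\otimes I_m)$.

**THEOREM 3.1.** *For every estimator $\delta$,*

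$$R_2(\delta;\Theta)-R_2(X;\Theta)\le k\,(\det W/\det V)^{m/2}\big[R_3^W(\delta;\Theta)-R_3^W(X;\Theta)\big].\tag{3.1}$$

*Consequently, if $\delta$ is minimax for $R_3^W$, it is minimax under (1.2).*

*Proof.* Apply the inequality $e^{-s}-e^{-t}\le e^{-s}(t-s)$ with $s=\|X-\Theta\|_{\Gamma^{-1}}^2$ and $t=\|\delta-\Theta\|_{\Gamma^{-1}}^2$. The function $e^{-s}f$ equals $(\det W/\det V)^{m/2}$ times the density of $N_{p\times m}(\Theta,W\otimes I_m)$, so integration gives (3.1). The last assertion follows from Lemma 2.1. ∎

**THEOREM 3.2.** *Under the assumptions of Theorem 2.2, the estimator $X-WH_\psi X$ is minimax under (1.2). If $0<\psi_i<2c$ for all $i$, its risk is smaller than that of $X$ at every $\Theta$.*

*Proof.* Apply Theorem 2.2 with $(W,\Gamma^{-1})$ in place of $(V,Q)$, and then use (3.1). ∎

The statements of Theorems 3.1 and 3.3 in [13] do not specify the covariance under which quadratic minimaxity is assumed. The proof given there uses $W$, as ours does. With $V$ in place of $W$, both statements are false.

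**EXAMPLE 3.1.** Take $p=1$, $m=3$, $V=1$ and $\Gamma=\gamma$, and let $\delta_0=(1-|X|^{-2})X$. For $Q=1$, (2.4) and Jensen's inequality give

$$R_3(\delta_0;\theta)\le3-(3+|\theta|^2)^{-1}.$$

For $0<\varepsilon\le\frac12$, put $B=\{x:\big||\delta_0(x)|-1\big|<\varepsilon\}$. Let $\delta$ equal $0$ on $B$ and $\delta_0$ elsewhere. This estimator has the form $(1-WH(S))X$, and

$$R_3(\delta;\theta)\le R_3(\delta_0;\theta)+|\theta|^2P_\theta(B).$$

The set $B$ lies in the ball of radius $2$, and its volume tends to zero with $\varepsilon$. We can therefore fix $\varepsilon$ so that $(3+|\theta|^2)|\theta|^2P_\theta(B)\le1$ for all $\theta$. Then $\delta$ is minimax under (1.3), for every $Q>0$.

If $|\theta|=1$, however, we always have $|\delta-\theta|\ge\varepsilon$. For small $\gamma$ it follows that

$$R_2(\delta;\theta)\ge k\big(1-e^{-\varepsilon^2/\gamma}\big)>k\big(1-(1+2/\gamma)^{-3/2}\big)=R_2(X;\theta).$$

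Thus $\delta$ is not minimax under (1.2).

## 4. A COMPARISON WITH EARLIER PROOFS

In [13], Theorem 2.1 is proved by averaging over a normal prior, applying the Wishart identity, and removing the average by completeness. Here it follows from the known identity (2.1) and one integration by parts.

The main saving is in the dominance theorem. The argument of [6], reproduced in the proof of Theorem 3.2 in [13], relies on Haff's formula for the derivative of a spectral matrix function. That formula contains the divided differences $(\psi_i-\psi_j)/(l_i-l_j)$. Later derivations of such formulas, by Candès et al. [3] and by Matsuda [10], also differentiate the singular vectors. Since the divided differences can be unbounded near repeated eigenvalues, the use of Stein's identity then needs a separate justification; see Hansen [7].

The proof of Theorem 2.2 uses neither the risk formula (2.2) nor the derivative of any eigenvector. Repeated eigenvalues need no separate treatment, because a minimum of superharmonic functions stays superharmonic where the minimizer changes. Each hypothesis has a direct role. The ordering makes the test functions nonnegative, monotonicity gives the sign of $\nabla\psi_i\cdot g_i$, and $m-p-1$ is the Newtonian exponent in dimension $m-p+1$. The method gives the upper bound (2.4) rather than the exact risk, and this bound is all that dominance requires.
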